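# Motion-Private Nash Equilibrium Seeking for Strongly Monotone Multi-Cluster Games with High-Order Players: Dimension Threshold and Order-Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether high-order players can move to the Nash equilibrium of a multi-cluster game without disclosing their cost functions to an observer of their motion. The game is strongly monotone and Lipschitz with condition number $\kappa>1$, and its equilibrium lies in a known ball of radius $R$. There are $N$ clusters with decisions in $\mathbb R^q$. Each cluster obtains its gradients only at the actual decisions of $s$ clusters, itself included, and if $s<N$, no cluster is sensed in this way by all clusters. An algorithm is $\delta$-private if games with the same equilibrium produce trajectory laws within total variation distance $\delta$. Let $p=\max\{Nq-2,0\}$ if $s=N$, and $p=sq-1$ otherwise. With exact measurements and confidential, instantaneous communication, we prove that perfectly private convergence is possible if and only if $p=0$. For $p\ge1$, $\kappa\ge2$ and $0<\delta\le1/(20N)$, the least time in which $n$th-order players with inputs bounded by $U$ can reach the equilibrium $\delta$-privately is of order $(R/U)^{1/n}(\sqrt\kappa/\delta)^p$. The constants depend only on $n$, $q$, $N$ and the cluster sizes.

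## I. Introduction

In a multi-cluster game, players cooperate inside their clusters while the clusters compete. Several distributed algorithms are available for such games. For example, [1] used dynamic average consensus, [2] treated nonsmooth costs and constraints, and [3] obtained linear convergence under partial-decision information.

When the players are physical systems, their dynamics become part of the problem. High-order players were studied in [4], [5] for noncooperative games. For multi-cluster games, Deng and Liu [6] gave an exponentially convergent algorithm in which every player evaluates its gradient at its own actual decision and at estimates of its rivals' decisions. They noted that costs and gradients are never transmitted, which helps to protect them.

The protection of transmitted data has been studied extensively, through differential privacy (see [7]–[9]) and encryption (see [10]). However, a physical player also discloses information by moving, and its motion cannot be encrypted. Under the algorithm of [6], the trajectories determine every gradient value that is used (see Remark 1). Public queries were considered in [11], [12], but with the opposite aim of hiding the solution. Physical players cannot hide the equilibrium, since they settle there. The most they can ask is that their motion reveal nothing else. This is the usual requirement of secure computation [13], and one-dimensional bisection meets it because its queries are determined by its output, a fact exploited in [14]. We know of no earlier result that decides when physical players can meet it.

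This paper answers that question and determines the time that privacy costs. We consider strongly monotone, Lipschitz games with a known bound on the equilibrium, under the sensing patterns of Assumption 3. Our contributions are the following.

1. We find the exact threshold for perfect privacy (Theorems 1 and 2). A single cluster can converge with perfect privacy on the line and in the plane, but not in three or more dimensions. Two or more clusters with the information pattern of [6] can do so if and only if decisions are scalar. If all gradients are measured at the actual profile, the condition is $Nq\le2$. The impossibility holds even with unbounded inputs, unlimited time and a trusted central computer.

2. We design a $\delta$-private algorithm with bounded inputs that reaches the exact equilibrium in time $O\big((R/U)^{1/n}(\sqrt\kappa/\delta)^p\big)$, assuming exact measurements and confidential, instantaneous communication (Theorem 1).

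3. We prove a matching lower bound for all causal randomized algorithms, for $\kappa\ge2$ and $\delta\le1/(20N)$ (Theorem 3). Under the pattern of [6] with $N\ge2$, the exponent is $q-1$ for any number of clusters. With measured gradients and $Nq\ge3$, it is $Nq-2$.

Section II formulates the problem. Section III contains the algorithm and the lower bounds, Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the maximum norm. $B_r$ is the closed ball of radius $r$ about the origin. For $z=\mathrm{col}(z^1,\dots,z^N)$ with $z^j\in\mathbb R^q$, the vector $z^S$ collects the blocks with indices in $S$.

## II. Preliminaries and Formulation

### A. Preliminaries

A map $F:\mathbb R^m\to\mathbb R^m$ is $\omega$-strongly monotone and $\theta$-Lipschitz if, for all $x,y$,
$$(x-y)^T(F(x)-F(y))\ge\omega\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\theta\|x-y\|.$$
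For $\omega>0$, such a map has exactly one zero (see [15]).

The total variation distance is $d_{TV}(P,P')=\sup_{\mathcal A}|P(\mathcal A)-P'(\mathcal A)|$. It does not increase when the same measurable map is applied to both laws.

Markov's inequality (see [16]) states that a real polynomial $P$ of degree at most $k$ satisfies $\max_I|P'|\le 2k^2|I|^{-1}\max_I|P|$ on a compact interval $I$ of length $|I|>0$. Taking inner products with unit vectors extends it to vector-valued polynomials.

**Lemma 1.** There is an absolute constant $\gamma\ge1$ with the following property. For every $g\in\mathbb R^m$ and $\rho>0$, some smooth function $\psi$ supported in $B_\rho$ satisfies $\nabla\psi(0)=g$ and $\|\nabla^2\psi\|\le\gamma\|g\|/\rho$.

*Proof:* Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Let $\psi(y)=(g^Ty)\,\chi(\|y\|^2/\rho^2)$. Differentiating twice gives $\|\nabla^2\psi\|\le(6\max_{[0,1]}|\chi'|+4\max_{[0,1]}|\chi''|)\|g\|/\rho$. $\square$

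### B. Problem Formulation

We use the game of [6]. Cluster $j\in\{1,\dots,N\}$ has $n_j$ players, who communicate over a subgraph $\mathcal G_j$ of an undirected graph $\mathcal G_0$. Player $i$ of cluster $j$ has a decision $x_i^j\in\mathbb R^q$ and a continuously differentiable cost $f_i^j(x_i^j,\mathbf x^{-j})$, where $\mathbf x^{-j}$ collects the decisions outside the cluster. Cluster $j$ solves
$$\min_{\mathbf x^j}\ \sum_{i=1}^{n_j}f_i^j(x_i^j,\mathbf x^{-j})\quad\text{s.t.}\quad x_1^j=\dots=x_{n_j}^j. \tag{1}$$
A Nash equilibrium $\mathbf x^*$ solves these $N$ problems simultaneously. The players start at rest at the origin and obey
$$x_i^{j(n)}=u_i^j,\qquad n\ge1, \tag{2}$$
with locally integrable inputs.

**Assumption 1.** Each of $\mathcal G_0,\dots,\mathcal G_N$ is connected. Messages are hidden from the observer. Measurement, communication and computation are exact and instantaneous.

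**Assumption 2.** The map $F(\mathbf x)=\mathrm{col}\big(\nabla_{x_i^j}f_i^j(x_i^j,\mathbf x^{-j})\big)$ is $\omega$-strongly monotone and $\theta$-Lipschitz, where $\kappa:=\theta/\omega>1$.

Let $d=Nq$ and $\bar n=\max_jn_j$. For $z\in\mathbb R^d$, let $Ez$ be the profile with $x_i^j=z^j$ for all $i,j$. Define $G(z)=E^TF(Ez)$, whose block $G^j$ is the sum of the gradients in cluster $j$.

**Lemma 2.** Under Assumption 2, $G$ is $\omega$-strongly monotone and $\bar n\theta$-Lipschitz. The unique Nash equilibrium is $\mathbf x^*=Ez^*$, where $G(z^*)=0$.

*Proof:* The first claim follows from $\|z\|\le\|Ez\|\le\sqrt{\bar n}\|z\|$. On feasible profiles, the cost of cluster $j$ has gradient $G^j$ in $z^j$, and is therefore convex in $z^j$. Hence the equilibria correspond to the zeros of $G$. $\square$

We also call $z^*$ the equilibrium. Let $\mathcal C$ be the class of all games that satisfy Assumption 2 and $\|z^*\|\le R$. The numbers $\omega,\theta,R$ are public, and the costs are known only through gradient measurements.

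Cluster $j$ has a *sensing set* $S_j\subseteq\{1,\dots,N\}$ with $j\in S_j$. At time $t$, its player $i$ can obtain
$$\nabla_{x_i^j}f_i^j\big(x_i^j(t),\hat{\mathbf x}^{-j}\big) \tag{3}$$
for every $\hat{\mathbf x}^{-j}$ that agrees with the actual decisions of the clusters in $S_j\setminus\{j\}$. The remaining entries are estimates and may be chosen freely.

**Assumption 3.** All sensing sets have the same size $s$. If $s<N$, then $\bigcap_jS_j=\emptyset$.

The case $s=1$ is the pattern of [6]. In the case $s=N$, every gradient is measured at the actual profile. Both cases satisfy Assumption 3 automatically. Define
$$p=\begin{cases}\max\{Nq-2,\,0\},&s=N,\\ sq-1,&s<N.\end{cases} \tag{4}$$

**Definition 1.** An *algorithm* draws a random seed $\zeta$ and assigns a trajectory $\mathbf x_\Gamma^\zeta$ of (2) to each game $\Gamma\in\mathcal C$. It must be causal: if $\Gamma$ and $\Gamma'$ give the same measurements (3) along $\mathbf x_\Gamma^\zeta$ on $[0,t]$, then $\mathbf x_{\Gamma'}^\zeta=\mathbf x_\Gamma^\zeta$ on $[0,t]$. The trajectory must be jointly measurable in $\zeta$ and in any finite-dimensional parameter on which the gradients depend continuously. Its law on $C([0,\infty))$ is denoted by $P_\Gamma$.

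**Definition 2.** An algorithm is *$\delta$-private* if $d_{TV}(P_\Gamma,P_{\Gamma'})\le\delta$ for all $\Gamma,\Gamma'\in\mathcal C$ with the same equilibrium. It is *perfectly private* if it is $0$-private.

Given $U>0$, put $\tau=(R/U)^{1/n}$. Let $T^*(\delta)$ be the infimum of the times $T$ for which some $\delta$-private algorithm with $\|u_i^j\|\le U$ achieves $\mathbf x(t)=\mathbf x^*$ for all $t\ge T$, almost surely, in every game of $\mathcal C$. Our objective is to determine $T^*(\delta)$.

**Remark 1.** The input in [6] is $u_i^j=-\sum_{l=1}^{n-1}\varepsilon^{n-l}k_lx_i^{j(l)}-y_i^j-\nabla_{x_i^j}f_i^j$, where $y_i^j$ starts at zero and integrates differences of neighboring decisions. An observer who knows the gains and the graphs can compute $u_i^j$, $x_i^{j(l)}$ and $y_i^j$ from the trajectories, and hence the gradient.

**Remark 2.** Suppose that $P_\Gamma(\mathcal A)\le e^{\epsilon}P_{\Gamma'}(\mathcal A)+\delta$ for all events $\mathcal A$ and all games with the same equilibrium. Then the algorithm is $(\epsilon+\delta)$-private. Our lower bounds therefore also apply to this form of differential privacy.

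## III. Main Results

Subsection III-A presents the algorithm, and Subsection III-B proves its convergence and privacy. Subsection III-C shows that neither its threshold nor the order of its time can be improved.

### A. Distributed Algorithm Design

The players repeatedly cut a cube containing $z^*$ into randomly shifted cells. They measure $G$ on the cell walls along a prescribed route and then move to the cell that contains $z^*$. A random shift makes such a choice insensitive to the data behind it, as in replicable learning [17].

Let $0<\delta\le1$. When $p=0$, we also allow $\delta=0$. For $k=0,1,\dots$, set
$$r_k=2^{-k}R,\qquad h_k=\frac{r_k}{5},\qquad \delta_k=\frac{\delta}{(k+1)(k+2)},\qquad \eta_k=\frac{\delta_kh_k}{2d}.$$
If $\delta>0$, also set $L_k=\lceil d^{3/2}\sqrt{\bar n\kappa}/\delta_k\rceil$. Every power with exponent $p=0$ is read as $1$. The seed consists of independent vectors $\xi_k$, uniform on $[0,1)^d$.

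Let $\varphi$ be the polynomial with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'(t)$ proportional to $t^{n-1}(1-t)^{n-1}$. Put $c_\varphi=\max_{[0,1]}|\varphi^{(n)}|$. In stage $k$, a *move* from $z$ to $z'$ applies the input
$$u_i^j(t)=t_k^{-n}\varphi^{(n)}(t/t_k)\,(z'^j-z^j),\quad 0\le t\le t_k,\qquad t_k=\big(3c_\varphi\sqrt d\,r_k/U\big)^{1/n}. \tag{5}$$
It carries the players along a straight line from rest at $Ez$ to rest at $Ez'$.

Stage $k$ starts at a point $o_k\in\mathbb R^d$, with $o_0=0$, and has four parts.

**(i) Partition.** Let $Q_k=o_k+[-r_k,r_k]^d$. The walls
$$W_k=\{z:\ z_\nu\in h_k(\xi_{k,\nu}+\mathbb Z)\text{ for some coordinate }\nu\}$$
divide $\mathbb R^d$ into half-open cubic cells. Let $\bar Q_k$ be the union of the closed cells that meet $Q_k$. It is a box with sides at most $12h_k$. If $\delta>0$, the *mesh* is $h_k\xi_k+(h_k/L_k)\mathbb Z^d$.

**(ii) Sweep.** The players traverse the following segments in an order depending only on $o_k$ and $\xi_k$. They use one move to reach each segment and one to traverse it.

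- If $s=N$, at most $13d$ wall hyperplanes meet $\bar Q_k$. The mesh points of $\bar Q_k$ on each of them are covered by at most $(13L_k)^p$ parallel segments. For $d\le2$, each of these pieces of wall is a single segment or point and is covered entirely.
- If $s<N$, then for each $j$ in turn, $z^{S_j}$ runs through at most $(13L_k)^p$ parallel segments. These cover the mesh points in the projection of $\bar Q_k$ onto the blocks $S_j$, while the other blocks stay at their values in $o_k$. For $sq=1$, one segment covers the whole projection. Cluster $j$ evaluates $G^j$ for all required values of the other blocks by choosing its estimates in (3).

In both cases, at most $13d(13L_k)^p$ segments provide $G$ at all mesh points of $W_k\cap\bar Q_k$. If $p=0$, they provide $G$ on all of $W_k\cap\bar Q_k$.

**(iii) Aggregation.** The measurements are summed along a spanning tree of each $\mathcal G_j$ and forwarded over $\mathcal G_0$ to one player. For $x\in W_k\cap\bar Q_k$, this player sets $g_k(x)=G(x)$ if $\delta=0$. Otherwise it sets
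$$g_k(x)=\sum_v\lambda_v(x)G(v),$$
where $\lambda_v(x)$ are the multilinear interpolation weights of the mesh. Only mesh points $v\in W_k\cap\bar Q_k$ have nonzero weight.

**(iv) Selection.** The same player forms the compact set
$$Z_k=\big\{y\in Q_k:\ (x-y)^Tg_k(x)\ge\omega(\|x-y\|^2-\eta_k^2)\ \ \forall x\in W_k\cap\bar Q_k\big\}, \tag{6}$$
which is defined by a relaxed Minty inequality (see [15]). It chooses a point $y_k\in Z_k$ farthest from $W_k$, breaking ties lexicographically. It broadcasts the center $o_{k+1}$ of the cell containing $y_k$, and the players move to $o_{k+1}$.

**Remark 3.** The costs affect the motion only through the centers $o_k$. For $\delta>0$, each stage uses finitely many gradient values, whereas $\delta=0$ may require a continuum of them. The guarantee concerns observers of the motion. Protecting the messages in (iii) from their recipients is a separate problem of secure computation [13].

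### B. Convergence Analysis

**Lemma 3.** If $z^*\in Q_k$, then $z^*\in Z_k$ and $z^*\in Q_{k+1}$. If moreover $\mathrm{dist}(z^*,W_k)>\eta_k$, then $o_{k+1}$ is the center of the cell containing $z^*$.

*Proof:* For $\delta=0$, strong monotonicity gives $z^*\in Z_k$. For $\delta>0$, the weights are nonnegative, sum to one, and satisfy
$$\sum_v\lambda_vv=x,\qquad \sum_v\lambda_v\|v-x\|^2\le \frac{dh_k^2}{4L_k^2}.$$
By Lemma 2 and Jensen's inequality,
$$\begin{aligned}(x-z^*)^Tg_k(x)&=\sum_v\lambda_v(v-z^*)^TG(v)-\sum_v\lambda_v(v-x)^T(G(v)-G(x))\\&\ge\omega\|x-z^*\|^2-\frac{\bar n\theta dh_k^2}{4L_k^2}\ \ge\ \omega(\|x-z^*\|^2-\eta_k^2).\end{aligned}$$
Thus $z^*\in Z_k$, and $y_k$ is well defined.

Every point $x\in W_k$ on the segment $[y_k,z^*]$ satisfies
$$\min\{\|x-y_k\|,\|x-z^*\|\}\le\eta_k. \tag{7}$$
Otherwise, by (6), $g_k(x)$ would have a positive inner product with both $x-y_k$ and $x-z^*$, which point in opposite directions.

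If $y_k$ and $z^*$ differed by more than $2h_k$ in some coordinate, the segment would cross a wall at distance greater than $h_k/2>\eta_k$ from both ends. This contradicts (7). Hence $\|o_{k+1}-z^*\|_\infty\le5h_k/2=r_{k+1}$.

Finally, if $\mathrm{dist}(z^*,W_k)>\eta_k$, then $\mathrm{dist}(y_k,W_k)>\eta_k$ by the choice of $y_k$. By (7), the segment meets no wall, so its ends lie in the same cell. $\square$

**Theorem 1.** Suppose that Assumptions 1–3 hold. Let $0<\delta\le1$, or let $\delta=0$ and $p=0$. Then the algorithm (i)–(iv) is $\delta$-private and satisfies $\|u_i^j\|\le U$. For every game in $\mathcal C$ and every seed, the players are at rest at the Nash equilibrium after time at most
$$C_1\tau\,(\sqrt\kappa/\delta)^p,$$
where $C_1$ depends only on $n,q,N,\bar n$.

*Proof:* We treat convergence first and privacy second.

*Step 1: Finite-time convergence.* By Lemma 3 and induction, $z^*\in Q_k$ for all $k$. Stage $k$ takes place in $\bar Q_k$, whose diameter is at most $3\sqrt d\,r_k$. So (5) gives $\|u_i^j\|\le U$. The stage has at most $27d(13L_k)^p$ moves, and the total duration is at most
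$$27d\,(3c_\varphi\sqrt d)^{1/n}\,\tau\sum_{k\ge0}2^{-k/n}(13L_k)^p.$$
For $\delta>0$, we have $L_k\le2d^{3/2}\sqrt{\bar n\kappa}\,(k+1)(k+2)/\delta$. The stated bound follows.

During stage $k$, the distance to $\mathbf x^*$ is $O(2^{-k})$, and the derivatives of order $1\le l<n$ are $O(2^{-k(1-l/n)})$. The state therefore tends to rest at $\mathbf x^*$, and zero input keeps it there.

*Step 2: Privacy.* Consider the event that $\mathrm{dist}(z^*,W_k)>\eta_k$ for all $k$. It depends only on $z^*$ and the seed. Its complement has probability at most $\sum_k2d\eta_k/h_k=\sum_k\delta_k=\delta$. On this event, Lemma 3 shows that all centers, and hence the entire trajectory, are determined by $z^*$ and the seed. Two games with the same equilibrium, run with the same seed, thus have identical trajectories with probability at least $1-\delta$. $\square$

### C. Optimality Analysis

Throughout this subsection, $p\ge1$. We join two distant equilibria by a chain of games with two kinds of links. One kind moves the equilibrium slightly by changing the costs in a tiny region, which the players cannot notice until they enter it. The other kind changes the costs but keeps the equilibrium, so privacy limits its effect on the motion. We then show that the players are unlikely to find these regions. The argument combines hidden perturbations, as in oracle lower bounds [18], with the identical-until-bad method of cryptography [19].

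Call player $1$ of each cluster its *leader*, and write $z=\mathrm{col}(x_1^1,\dots,x_1^N)$. In all games below, every other player has the cost $\frac\omega2\|x_i^j\|^2$, and the leaders' costs depend only on $z$. Let $H(z)$ stack the leaders' gradients. Then $F$ is the direct sum of $H$ and $\omega I$, so Assumption 2 holds whenever $H$ is $\omega$-strongly monotone and $\theta$-Lipschitz. Moreover,
$$G(z)=H(z)+Dz,\qquad D=\omega\,\mathrm{diag}\big((n_j-1)I_q\big).$$

If $J\in\mathbb R^{d\times d}$ has symmetric diagonal blocks, then
$$H_{J,y}(z)=J(z-y)-Dy$$
arises from quadratic costs and gives $G(z)=(J+D)(z-y)$. For $a\in B_R$, let $P_a$ be the trajectory law in the game given by $H_{\omega I,a}$, whose equilibrium is $a$. Let $P_a^T$ be its restriction to $[0,T]$.

Let $K\subset\mathbb R^d$ be closed. Two points are *$K$-adjacent* if they are the equilibria of two games in $\mathcal C$ that give the same measurements whenever $z\notin K$. Let $\mathrm{hit}(K)$ be the event that $z(t)\in K$ for some $t\le T$.

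**Lemma 4.** Let $K=K_1\cup K_2$ with $K_1,K_2$ closed. If $a$ and $b$ are joined by $m$ steps between $K$-adjacent points, then every $\delta$-private algorithm satisfies
$$d_{TV}(P_a^T,P_b^T)\le(m+1)\delta+P_b(\mathrm{hit}(K_1))+P_a(\mathrm{hit}(K_2)).$$

*Proof:* Stop each trajectory when $z$ first enters $K$, or at time $T$ if that is earlier. By causality and continuity, the two games of a step have the same stopped trajectory for every seed. At each of the $m+1$ points of the chain, we pass between two games with the same equilibrium, which changes the stopped law by at most $\delta$. So the stopped laws under $P_a$ and $P_b$ are within $(m+1)\delta$.

Let $\mathcal A$ be an event on $[0,T]$. Let $\mathcal A'$ be the event that the stopped trajectory either meets $K_1$, or avoids $K$ and belongs to $\mathcal A$. Then
$$\mathcal A\subseteq\mathcal A'\cup\mathrm{hit}(K_2),\qquad \mathcal A'\subseteq\mathcal A\cup\mathrm{hit}(K_1).$$
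Together with $P_a(\mathcal A')\le P_b(\mathcal A')+(m+1)\delta$, this bounds $P_a(\mathcal A)-P_b(\mathcal A)$ as claimed. $\square$

To construct the chains, take an integer $M\ge1$ and define
$$\sigma=\frac{\kappa-1}{4\kappa},\qquad \mu=\frac{4\gamma\bar n^2}{\sigma^2},\qquad w=\frac{\mu R}{M\sqrt\kappa}. \tag{8}$$
Note that $0<\sigma<1/4$. We define a law $\pi$ on $B_R$, a number $N'$ and closed sets $K(a,c)$ as follows.

- If $s=N$, then $\pi$ is uniform on $B_R$ and $N'=1$. Prolong the segment $[a,c]$ by $\mu R/2$ at both ends, and let $K(a,c)$ be the closed $w$-neighborhood of the result.
- If $s<N$, then $N'=N$, and under $\pi$ the $N$ blocks are independent and uniform on the ball of radius $R_0=R/(2\sqrt N)$ in $\mathbb R^q$. For each $l$, Assumption 3 provides an index $j(l)$ with $l\notin S_{j(l)}$. Put $a_{[l]}=\mathrm{col}(c^1,\dots,c^{l-1},a^l,\dots,a^N)$ and
$$K(a,c)=\bigcup_{l=1}^N\big\{z:\ \|(z-a_{[l]})^{S_{j(l)}}\|\le w\big\}.$$

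**Lemma 5.** If $w\le R$, any distinct points $a,c$ in the support of $\pi$ are joined by at most $2N'M$ steps between $K(a,c)$-adjacent points.

*Proof:* (i) Suppose that $s=N$. Divide $[a,c]$ into $M$ equal steps. Consider one step from $y$ to $y'=y+\Delta e$, where $\|e\|=1$ and $\Delta\le2R/M$. Set
$$J=\alpha_1ee^T+\alpha_2(I-ee^T),\qquad \alpha_1=\frac{\omega}{1-\sigma}\le\alpha_2=\frac{\theta}{1+\sigma}.$$
Take $\psi$ from Lemma 1 with $g=-\Delta J^{-1/2}(J+D)e$ and $\rho=\gamma\|g\|/\sigma$. Let $\Psi(z)=\psi(J^{1/2}(z-y'))$, so that $-\sigma J\preceq\nabla^2\Psi\preceq\sigma J$.

The first game is given by $H_{J,y}$ and has equilibrium $y$. The second is obtained by adding $\Psi$ to every leader's cost. In both games, the Jacobian of $H$ is symmetric with spectrum in $[\omega,\theta]$. In the second game,
$$G(y')=\Delta(J+D)e+J^{1/2}g=0,$$
so its equilibrium is $y'$.

The measurements differ only when $z$ lies in the support of $\Psi$. Since $\|g\|\le\bar n\Delta\sqrt{\alpha_1}$, this support extends from $y'$ by at most $\gamma\bar n\Delta/\sigma\le\mu R/2$ along $e$. Orthogonally to $e$, it extends by at most
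$$\frac{\gamma\bar n\Delta}{\sigma}\sqrt{\frac{\alpha_1}{\alpha_2}}\le\frac{2\gamma\bar n\Delta}{\sigma\sqrt\kappa}\le w.$$
It is therefore contained in $K(a,c)$.

(ii) Suppose that $s<N$. For $l=1,\dots,N$ in turn, we move block $l$ from $a^l$ to $c^l$ in $M$ pairs of steps, skipping blocks with $a^l=c^l$. Write $j=j(l)$ and $c^l-a^l=2M\Delta e$, where $e\in\mathbb R^q$ is a unit vector and $\Delta\le R/M$.

Let $\alpha=(\theta+\omega)/2$ and $\beta=\pm\sigma\sqrt{\omega\theta}$. Let $J$ have the diagonal block $\omega I$ in position $l$ and $\alpha I$ in all other positions. Its only nonzero off-diagonal blocks are $J_{jl}=\beta I$ and $J_{lj}=-\beta I$.

From the current point $y$, obtain $y'$ by adding $\Delta e$ to block $l$ and $\lambda e$ to block $j$, where $\lambda=n_l\omega\Delta/\beta$. Then $(J+D)(y'-y)$ vanishes outside block $j$. In block $j$, it equals
$$\big(\alpha+(n_j-1)\omega+\sigma^2\theta/n_l\big)\lambda e,$$
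whose norm is at most $\bar n\theta|\lambda|$.

Apply Lemma 1 on $\mathbb R^{sq}$ with $g=-\big((J+D)(y'-y)\big)^{S_j}$ and $\rho=\gamma\|g\|/(\sigma\theta)$. The first game is given by $H_{J,y}$. The second is obtained by adding $\psi((z-y')^{S_j})$ to the cost of leader $j$ alone. The two maps $G$ vanish at $y$ and $y'$, respectively.

The added Jacobian has norm at most $\sigma\theta$ and involves only rows and columns in $S_j$, which does not contain $l$. The off-diagonal part of $J$ is skew-symmetric. Since
$$\alpha-\sigma\theta\ge\omega,\qquad \alpha+|\beta|+\sigma\theta\le\theta,$$
both games satisfy Assumption 2. Leader $j$ must use the actual value of $z^{S_j}$ in (3). Hence the measurements differ only when $\|(z-y')^{S_j}\|\le\rho$.

Use opposite signs of $\beta$ in the two steps of a pair. The pair then advances block $l$ by $2\Delta e$ and restores block $j$. By (8), $|\lambda|\le w/4$ and $\rho\le\gamma\bar n|\lambda|/\sigma\le w/4$. So the measurements differ only when $\|(z-a_{[l]})^{S_j}\|\le w$. All points of the chain have norm at most $R/2+w/4\le R$, so all the games belong to $\mathcal C$. $\square$

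**Lemma 6.** Fix a trajectory of (2) on $[0,T]$, and let $w\le R$. Let $\Pi$ be the probability that $z$ meets $K(a,c)$, where $a,c$ are independent with law $\pi$. Then $\Pi\to0$ as $M\to\infty$. If $\|u_i^j\|\le U$, then
$$\Pi\le A_1(1+T/\tau)(A_2w/R)^p, \tag{9}$$
where $(A_1,A_2)=(648n^3\mu^2\sqrt N,\ 6)$ if $s=N$, and $(A_1,A_2)=(24n^3\mu N^2,\ 4\sqrt N)$ if $s<N$.

*Proof:* We estimate the probability for one ball and then cover the trajectory by balls.

*Step 1: One ball.* Suppose that $s=N$. The prolonged segment has length at most $2\mu R$. Its $2w$-neighborhood therefore has volume at most $3\mu(R/w)\,\mathrm{vol}(B_{3w})$. For fixed $c-a\in B_{2R}$, changing $a$ only translates this neighborhood. Integrating first over $a$ and then over $c-a$, we find that a fixed ball of radius $w$ meets $K(a,c)$ with probability at most
$$\frac{\mathrm{vol}(B_{2R})\cdot3\mu(R/w)\,\mathrm{vol}(B_{3w})}{\mathrm{vol}(B_R)^2}=18\mu(6w/R)^{p+1}. \tag{10}$$

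Suppose that $s<N$. Each $a_{[l]}$ has law $\pi$. So a fixed ball of radius $w$ in $\mathbb R^{sq}$ meets the ball of radius $w$ about $a_{[l]}^{S_{j(l)}}$ with probability at most
$$(2w/R_0)^{sq}=(4\sqrt Nw/R)^{p+1}. \tag{11}$$

The curve $z$ has a finite length $\ell$. It and each of its projections can be covered by at most $\ell/w+1$ balls of radius $w$. Since $p\ge1$, (10) and (11) give $\Pi\to0$.

*Step 2: Covering under bounded inputs.* The tube in (10) and the random balls in (11) lie in $B_{\mu R}$. Let $y(t)$ be $z(t)$ or one of its projections, so that $\|y^{(n)}\|\le\sqrt NU$. On a time interval of length at most $\tau$, let $P$ be the Taylor polynomial of $y$ of degree $n-1$ at the left end. Both the maximum norm and the length of the curve $y-P$ are at most $\sqrt NR$.

Thus $\|y(t)\|\le\mu R$ implies $\|P(t)\|\le R':=2\mu\sqrt NR$. Since $\|P\|^2$ has degree at most $2n-2$, the latter inequality holds on a union of at most $n$ intervals. On each of them, $P$ has length at most $2(n-1)^2R'$, by Markov's inequality. The corresponding arcs of $y$ have total length at most $2n^3R'$ and can be covered by at most $3n^3R'/w$ balls of radius $w$.

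Consequently, the part of $y([0,T])$ inside $B_{\mu R}$ can be covered by at most
$$6n^3\mu\sqrt N\,(1+T/\tau)\,R/w$$
such balls. Multiplying this number by (10), or by $N$ times (11), gives (9). $\square$

Now draw $a,b,c$ independently from $\pi$, and join $a$ to $b$ through $c$ by Lemma 5. Apply Lemma 4 with $K_1=K(a,c)$ and $K_2=K(b,c)$. By symmetry, for $w\le R$,
$$\mathbb E\,d_{TV}(P_a^T,P_b^T)\le(4N'M+1)\delta+2\,\mathbb E\,P_b\big(\mathrm{hit}(K(a,c))\big). \tag{12}$$
In the last term, the trajectory drawn from $P_b$ is independent of $(a,c)$. Hence Lemma 6 applies conditionally on that trajectory.

**Theorem 2.** Under Assumptions 1–3, a perfectly private algorithm that converges almost surely to the Nash equilibrium of every game in $\mathcal C$ exists if and only if $p=0$. If $p\ge1$, then for every perfectly private algorithm on $\mathcal C$, even with unbounded inputs, there is a quadratic game in $\mathcal C$ in which it converges to the equilibrium with probability zero.

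*Proof:* Theorem 1 covers $p=0$. Let $p\ge1$ and $\delta=0$. Fix $T$ and let $M\to\infty$ in (12). By Lemma 6 and dominated convergence, $\mathbb E\,d_{TV}(P_a^T,P_b^T)=0$. Taking all integers $T$ shows that $P_a=P_b$ for almost every pair $(a,b)$.

Fix $b$ such that $P_a=P_b$ for $\pi$-almost every $a$. The events $\{z(t)\to a\}$ are disjoint, so only countably many of them have positive probability under $P_b$. Since $\pi$ has no atoms, $P_a(z(t)\to a)=0$ for $\pi$-almost every $a$. $\square$

**Theorem 3.** Suppose that Assumptions 1–3 hold, $p\ge1$, $\kappa\ge2$ and $0<\delta\le1/(20N')$, where $N'=1$ if $s=N$ and $N'=N$ otherwise. Let a $\delta$-private algorithm with $\|u_i^j\|\le U$ achieve $\|\mathbf x(T)-\mathbf x^*\|\le R/50$ with probability at least $5/6$ in every game of $\mathcal C$. Then $T\ge C_2\tau(\sqrt\kappa/\delta)^p$, where $C_2>0$ depends only on $n,q,N,\bar n$. Consequently,
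$$C_2\Big(\frac RU\Big)^{1/n}\Big(\frac{\sqrt\kappa}{\delta}\Big)^p\ \le\ T^*(\delta)\ \le\ C_1\Big(\frac RU\Big)^{1/n}\Big(\frac{\sqrt\kappa}{\delta}\Big)^p. \tag{13}$$
If $s=N$, there is moreover a constant $c_0>0$, depending only on $\bar n$, such that
$$1+\frac T\tau\ \ge\ \frac{c_0^2}{n^3\sqrt N}\Big(\frac{c_0\sqrt\kappa}{\delta}\Big)^{Nq-2}. \tag{14}$$

*Proof:* We bound the left side of (12) from below and its right side from above.

*Step 1: Accuracy separates the laws.* The event $\|a-b\|\le R/25$ has probability at most $1/4$. For $s=N$, this follows by comparing volumes. For $s<N$, the event forces $\|a^l-b^l\|\le R_0/8$ for at least half of the blocks, whereas the expected fraction of such blocks is at most $1/8$.

If $\|a-b\|>R/25$, the events $\|z(T)-a\|\le R/50$ and $\|z(T)-b\|\le R/50$ are disjoint. Then $d_{TV}(P_a^T,P_b^T)\ge2/3$. So the left side of (12) is at least $1/2$.

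*Step 2: Separation takes time.* Choose $M=\lfloor1/(20N'\delta)\rfloor$. Then
$$(4N'M+1)\delta\le\frac14,\qquad \frac wR\le\frac{40\mu N'\delta}{\sqrt\kappa}.$$
If $w\le R$, then (9) and (12) give
$$\frac18\le A_1\Big(1+\frac T\tau\Big)\Big(\frac{40A_2\mu N'\delta}{\sqrt\kappa}\Big)^p. \tag{15}$$
If $w>R$, then (15) holds because its right side exceeds one.

Since $\kappa\ge2$, we have $\sigma\ge1/8$ and $\mu\le256\gamma\bar n^2$. For $s=N$, (15) therefore implies (14) with $c_0=1/(240\cdot256\gamma\bar n^2)$.

Finally, in a game with $\|(z^*)^1\|=R$, the first leader must travel at least $49R/50$ from rest. This forces $T\ge\tau/2$, so $1+T/\tau\le3T/\tau$. Substituting this in (15) proves the lower bound on $T$, and Theorem 1 completes (13). $\square$

**Remark 4.** Without privacy, the players can follow the iteration $z\leftarrow z-\omega(\bar n\theta)^{-2}G(z)$ by rest-to-rest moves. Its $k$th step has length at most $R(1-(\bar n\kappa)^{-2})^{k/2}$. The total time is thus at most $2nc_\varphi^{1/n}(\bar n\kappa)^2\tau$ in every dimension. By (14), privacy with measured gradients makes the time exponential in $Nq$ as soon as $c_0\sqrt\kappa>\delta$.

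**Remark 5.** Theorems 2 and 3 do not use the communication graphs, and their games have only one unknown cost in each cluster. They do require privacy on the nonlinear class $\mathcal C$. If the costs were known to be quadratic, measurements at $d+1$ fixed points would determine $z^*$.

## IV. Numerical Examples

The values in this section follow directly from the formulas above and involve no simulation.

Table I lists the exponent (4). Perfect privacy is possible exactly at the zero entries.

**Table I.** The exponent $p$.

| Clusters and sensing pattern | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| $N=1$ | 0 | 0 | 1 |
| $N\ge2$, $s=1$ | 0 | 1 | 2 |
| $N=2$, $s=2$ | 0 | 2 | 4 |
| $N=3$, $s=2$, cyclic sensing | 1 | 3 | 5 |
| $N=3$, $s=3$ | 1 | 4 | 7 |

The example in [6] has three clusters, scalar decisions and $s=1$. That configuration admits perfectly private convergence in finite time. If the same players had to measure their gradients at the actual profile, perfect privacy would be impossible, and the optimal time would grow like $1/\delta$.

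Next, take two single-player clusters with $q=s=1$, $\omega=1$, $\theta=4$ and $R=10$. Consider the two games $G(z)=J(z-z^*)$ with
$$z^*=(3.3,\,-1.4)^T,\qquad J=I_2\quad\text{or}\quad J=\begin{bmatrix}2&1\\-1&3\end{bmatrix}.$$
Under the algorithm of [6] with zero initial estimates, the initial inputs are $(3.3,-1.4)$ and $(5.2,-7.5)$, respectively. An observer distinguishes the games at once.

For the algorithm (i)–(iv) with $\delta=0$, suppose that the first three shifts are $(0.25,0.5)$, $(0.6,0.1)$ and $(0.2,0.8)$. By Lemma 3, both games give
$$o_1=(3.5,\,-2),\qquad o_2=(3.1,\,-1.4),\qquad o_3=(3.35,\,-1.35).$$
For almost every continuation of the seed, the two trajectories coincide for all time.

## V. Conclusions

We have determined when high-order players can reach the Nash equilibrium of a strongly monotone, Lipschitz multi-cluster game by a motion that reveals only the equilibrium. Under Assumptions 1–3 and a known bound on the equilibrium, this is possible exactly when $p=0$. Otherwise, for $\kappa\ge2$ and small $\delta$, the optimal time for $\delta$-privacy is of order $(R/U)^{1/n}(\sqrt\kappa/\delta)^p$, and the proposed algorithm attains it. Noisy measurements and sensing patterns outside Assumption 3 are not covered by these results.
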